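\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\twon}[1]{\left\|#1\right\|_2}
\newcommand{\frobn}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\inp}[1]{\left\langle#1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\def\bC{\mathbb C}\def\bR{\mathbb R}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\bT{\mathbb T}\def\bS{\mathbb S}\def\bU{\mathbb U}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cH{\mathcal H}\def\cT{\mathcal T}\def\cZ{\mathcal Z}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{On the Non-Monotonicity of Multichannel Frequency Estimation in the Number of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additional channels with independent random amplitudes are expected to help atomic norm minimization, and the known average-case guarantees improve with the number of channels $L$. We ask whether the failure probability $p_L$ itself must improve when the array and the $K$ frequencies are fixed. It need not. Every sequence in $[0,1]$ that tends to zero equals, up to an arbitrarily small uniform error, the sequence $\{p_L\}$ of some sparse linear array with separated frequencies. For example, two channels may each yield the exact frequencies with high probability while their joint use fails with high probability. We also prove a converse that needs no separation, incoherence or random sampling: if $p_\ell\leq 0.01$ for one value of $\ell$, then $p_L\leq e^{-cL/\ell}$ for all $L\geq C(K+\ell)$, where $c$ and $C$ are numerical constants. Both results also hold for $\ell_{2,1}$ norm minimization with partial Fourier matrices.
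\end{abstract}

\section{Introduction}

In multichannel frequency estimation, $L$ signals are built from the same $K$ sinusoids and sampled at the same positions. In array processing the positions are those of the antennas, the frequencies encode the directions of the sources, and the channels are snapshots. Let $\Omega$ be a set of $M$ integers, which we call the array, and let $N=\max\Omega-\min\Omega+1$ be its aperture. The noiseless $M\times L$ data matrix is
\begin{equation}
\m Y=\sum_{k=1}^K c_k\m a(f_k)\m\phi_k,\qquad \m a(f)=\left[e^{i2\pi nf}\right]_{n\in\Omega}. \label{eq:model}
\end{equation}
Here $\cT=\{f_k\}$ consists of $K$ distinct points of $\bT=\bR/\mathbb Z$, the magnitudes $c_k$ are positive, and the vector phases $\m\phi_k\in\bC^{1\times L}$ have unit norm. Atomic norm minimization (ANM) looks for the decomposition of $\m Y$ into sinusoids that has the least total magnitude \cite{yangxie,lichi}. We say that it succeeds if \eqref{eq:model} is the only minimizer.

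Yang, Tang, Eldar and Xie \cite{source} studied ANM when the vector phases are independent and uniform on the complex unit sphere, as they are for independent Gaussian sources. They assumed the separation condition
\begin{equation}
\min_{j\neq k}|f_j-f_k|>\frac{1}{\lfloor (N-1)/4\rfloor} \label{eq:sep}
\end{equation}
and drew $\Omega$ at random from $N$ consecutive positions. They showed that order $\max\{\log^2N,\,K(\log K)(1+\frac1L\log N)\}$ samples per channel then suffice. This bound decreases with $L$, in agreement with simulations and with the common view that noncoherent channels are beneficial.

An improving sufficient condition does not show that the method itself improves. In this paper we keep the same random phases, fix $\Omega$ and $\cT$, and study the \emph{failure curve}
\[
p_L=\bP(\text{ANM fails with $L$ channels}),\qquad L=1,2,\dots
\]
It does not depend on $\{c_k\}$. An optimal estimator can ignore a channel, so its failure probability is nonincreasing in $L$. Does the same hold for ANM, at least approximately? If not, which curves can occur? Our first result shows that no finite part of the curve is constrained at all.

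\begin{thm}\label{thm:any}
Let $\hat p_1,\hat p_2,\dots\in[0,1]$ tend to zero, and let $\epsilon>0$. Then there exist an array $\Omega$ and a frequency support $\cT$ satisfying \eqref{eq:sep} such that
\[
|p_L-\hat p_L|\leq\epsilon\quad\text{for all } L\geq1 .
\]
\end{thm}

Take $\hat p_1=0$ and $\hat p_2=1$, with Gaussian sources. Either of two snapshots then gives the exact frequencies with probability at least $1-\epsilon$, while the two together fail with probability at least $1-\epsilon$. There is likewise an array on which, for $L\leq1000$, ANM works with high probability when $L$ is prime and fails with high probability otherwise. The failures that we construct are not ties: the true decomposition is strictly suboptimal.

The hypothesis $\hat p_L\to0$ cannot be dropped. Our second result shows that reliable recovery at any one number of channels forces exponential decay later on.

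\begin{thm}\label{thm:decay}
There exist numerical constants $c,C>0$ such that the following holds for every array $\Omega$ and every set $\cT$ of $K$ frequencies. If $p_\ell\leq0.01$ for some $\ell\geq1$, then
\[
p_L\leq e^{-cL/\ell}\quad\text{for all } L\geq C(K+\ell).
\]
\end{thm}

The two theorems determine the possible curves of all arrays that ever work reliably. \emph{A sequence in $[0,1]$ with a term below $0.01$ is a uniform limit of failure curves if and only if it tends to zero.}

Theorem \ref{thm:decay} involves neither $M$ nor $N$, and it assumes no separation. Theorem \ref{thm:any} shows that its lower bound on $L$ has to depend on $K$. Its proof uses no property of the atoms $\m a(f)$, so it applies to any finite dictionary as well. In that generality the order $L/\ell$ of the exponent is optimal (Section \ref{sec:complete2}).

We record two consequences. The first concerns on-grid recovery.

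\begin{cor}\label{cor:grid}
Theorems \ref{thm:any} and \ref{thm:decay} also hold for $\ell_{2,1}$ norm minimization on a finite grid containing $\cT$. In Theorem \ref{thm:any} the grid can be taken uniform, so that the sensing matrix consists of rows of a DFT matrix.
\end{cor}

The second covers random sampling as in \cite{source}. It follows by applying Markov's inequality to $p_\ell$.

\begin{cor}\label{cor:random}
Let $(\Omega,\cT)$ have any distribution with $|\cT|=K$, independent of the phases. Then $\bE p_L\leq100\,\bE p_\ell+e^{-cL/\ell}$ whenever $L\geq C(K+\ell)$.
\end{cor}

The arrays in Theorem \ref{thm:any} are unions of identical uniform subarrays at specially chosen positions, so there is no conflict with \cite{source}. They are obtained with the help of compactness arguments. We give no bound on their size or on $K$, and we report no simulations.

Section \ref{sec:prior} discusses earlier work, and Section \ref{sec:anm} states the optimization problems. Sections \ref{sec:proof1} and \ref{sec:proof2} prove the two theorems; the latter does not rely on the former. Section \ref{sec:conclusion} concludes. Several lemmas are proved in the Appendix.

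We write $\bU$ for the complex numbers of modulus one, $\bS=\bS^{2L-1}$ for the unit sphere of $\bC^{1\times L}$, and $\omega$ for the uniform probability measure on $\bS$. For row vectors, $\inp{\m u,\m x}=\m u\m x^H$. A set or function on $\bS$ is \emph{invariant} if it is unchanged by $\m x\mapsto\theta\m x$ for all $\theta\in\bU$. The matrix $\m\Phi$ has rows $\m\phi_k$, and $\m A$ has columns $\m a(f_k)$. The Euclidean and spectral norms are written $\twon{\cdot}$, the Frobenius norm $\frobn{\cdot}$, and the norms of a random variable $\|\cdot\|_{L^p}$.

\section{Prior Art}\label{sec:prior}

Single-channel guarantees for ANM are due to Cand\`es and Fernandez-Granda \cite{candes} and Tang \emph{et al.} \cite{tang}. They were extended to several channels in \cite{yangxie,lichi}, and the gain from random phases was quantified in \cite{source}.

For finite dictionaries, exponential decay of the failure probability in $L$ was proved by Gribonval \emph{et al.} \cite{gribonval} for greedy methods and by Eldar and Rauhut \cite{eldar} for $\ell_{2,1}$ minimization. The result closest to Theorem \ref{thm:decay} is \cite[Theorem 4.4]{eldar}. It assumes that $\twon{\m A^\dagger\m a}\leq\alpha<1$ for every atom $\m a$ off the support, and it bounds the failure probability by the number of atoms times $\exp(-L(\alpha^{-2}-\log\alpha^{-2}-1))$. That assumption fails for a continuum of atoms. Both \cite{eldar} and \cite{source} analyze a particular dual certificate, and both cover every $L$. Theorem \ref{thm:decay} requires $L\geq C(K+\ell)$, but its only hypothesis is that recovery has succeeded, by whatever certificate.

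In the worst case the number of channels is irrelevant. All multichannel signals on a given support are recovered if and only if all single-channel signals on it are \cite{berg,foucart,lai}; see also \cite{davies}. The work closest to Theorem \ref{thm:any} is that of van den Berg and Friedlander \cite{berg}. They gave a deterministic signal whose columns are recovered separately but not jointly. Its coefficient matrix is diagonal, so each channel contains a different source, and there are more sources than sensors. In Theorem \ref{thm:any} every channel contains every source, and the amplitudes follow the standard average-case model. We know of no earlier result on the shape of the failure curve in that model.

Several ideas below are borrowed. The sign patterns of linear combinations of channels were used in \cite{berg} to analyze the ReMBo algorithm \cite{mishali}. Writing a Euclidean norm as an average over such combinations underlies \cite{foucart,lai}. The transform in Section \ref{sec:lemmas} is the complex form of the cosine transform of convex geometry \cite{schneider}, and its injectivity is classical \cite{rudin76}. Our arrays combine the usual certificate for positive spikes \cite{decastro} with classical arguments on lacunary series \cite{katznelson}. Lemma \ref{lem:half} rests on the quadratic form of the objective used in \cite{yangxie,steffens}.

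\section{Multichannel Atomic Norm Minimization}\label{sec:anm}

Minimizing the atomic norm of the completed data matrix and then decomposing the solution into atoms amounts to solving
\begin{equation}
\min\sum_j\twon{\m s_j}\quad\text{subject to}\quad\sum_j\m a(g_j)\m s_j=\m Y. \label{eq:anm}
\end{equation}
The minimum is over finite families of distinct $g_j\in\bT$ and nonzero $\m s_j\in\bC^{1\times L}$. Equivalent semidefinite programs are given in \cite{yangxie,source}. Restricting the $g_j$ to a finite grid that contains $\cT$ gives $\ell_{2,1}$ norm minimization, which therefore succeeds whenever ANM does.

A \emph{competitor} is a feasible decomposition that differs from \eqref{eq:model} and costs no more. Failure means that a competitor exists. This depends on $\m\Phi$ but not on $\{c_k\}$. Indeed, given other magnitudes $c_k'$, choose $t>0$ with $tc_k\leq c_k'$ for all $k$. Scaling a competitor by $t$ and adding $\sum_k(c_k'-tc_k)\m a(f_k)\m\phi_k$ gives a competitor for $\{c_k'\}$. Note also that translating $\Omega$ only multiplies each $\m\phi_k$ by a fixed element of $\bU$, and so leaves $p_L$ unchanged.

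A \emph{dual polynomial} is a function $Q(f)=\m a^H(f)\m V$ with $\m V\in\bC^{M\times L}$. We use the standard optimality conditions.

\begin{prop}[\cite{yangxie,berg}]\label{prop:dual}
If $\m A$ has independent columns and some dual polynomial satisfies $Q(f_k)=\m\phi_k$ for all $k$ and $\twon{Q(f)}<1$ for $f\notin\cT$, then ANM succeeds. If \eqref{eq:model} is a minimizer among the decompositions on a finite grid containing $\cT$, then some dual polynomial satisfies $Q(f_k)=\m\phi_k$ for all $k$ and $\twon{Q(f)}\leq1$ on the grid.
\end{prop}

\section{Proof of Theorem \ref{thm:any}}\label{sec:proof1}

For $\m x\in\bS$, the combination $\m Y\m x^H$ of the channels is a single-channel signal with phases
\[
\sigma_k(\m x)=\inp{\m\phi_k,\m x}/|\inp{\m\phi_k,\m x}|,
\]
defined wherever the denominator is nonzero. We first build an array whose dual polynomials are, in effect, superpositions of single-channel certificates for a prescribed set $\cZ$ of phase patterns. On this array, ANM succeeds if the $\m x$ whose patterns lie in $\cZ$ are sufficiently dense in $\bS$. It fails if they miss an open invariant set and $K$ is large. Each new channel adds two real dimensions to the set of patterns that can arise. We use this to design $\cZ$ so that each value of $L$ sees a different obstacle.

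\subsection{Construction of the Array}

Let $\cZ\subset\bU^K$ be compact and nonempty, and let $\gamma\geq0$. We call $\m\Phi$ \emph{$\gamma$-representable} if there are finitely many $\m z^j\in\cZ$ and $\m x_j\in\bC^{1\times L}$ such that
\begin{equation}
\sum_j|\inp{\m u,\m x_j}|\leq1\ \text{ for all }\m u\in\bS,\qquad \Big\|\m\phi_k-\sum_jz_k^j\m x_j\Big\|_2\leq\gamma\ \text{ for all }k. \label{eq:rep}
\end{equation}
The first condition says that $\|\sum_j\theta_j\m x_j\|_2\leq\max_j|\theta_j|$ for all complex $\theta_j$.

\begin{prop}\label{prop:array}
For every such $\cZ$ and every $\gamma>0$, there exist an array $\Omega$, a uniform grid of size $G\geq N$, and $K$ frequencies on the grid satisfying \eqref{eq:sep}, with the following properties for all $L$ and $\m\Phi$.
\begin{enumerate}
\item[(a)] If $\m\Phi$ is $0$-representable, then ANM succeeds.
\item[(b)] If \eqref{eq:model} is a minimizer among the decompositions on the grid, then $\m\Phi$ is $\gamma$-representable.
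\end{enumerate}
\end{prop}

\begin{proof}
Fix $\delta\in(0,1)$ with $(1+\delta)(1-\delta)^{-2}-1+\delta\leq\gamma$. Choose $f_1,\dots,f_K\in(0,\frac{\delta}{2\pi K})$ such that $1,f_1,\dots,f_K$ are linearly independent over the rationals. Put
\[
e_k(f)=\prod_{j\neq k}\frac{\sin^2\pi(f-f_j)}{\sin^2\pi(f_k-f_j)},\qquad h_k(f)=e_k(f)\Big(1-\frac{e_k'(f_k)}{2\pi}\sin2\pi(f-f_k)\Big).
\]
Then $h_k$ equals $1$ at $f_k$ and $0$ at the other nodes, and $h_k'$ vanishes at all nodes. For $\m\zeta\in\bU^K$, define
\[
b_{\m\zeta}(f)=1-\prod_k\sin^2\pi(f-f_k)+\sum_k(\zeta_k-1)h_k(f).
\]
This is a trigonometric polynomial of degree at most $K$, with $b_{\m\zeta}(f_k)=\zeta_k$ and $b_{\m\zeta}'(f_k)=0$. For $\m\zeta=\m1$, the function $|b_{\m\zeta}|^2$ is below $1$ off the nodes and has negative second derivative at them. It depends continuously, in the $C^2$ norm, on $\m\zeta$ and on the nodes. Hence there is $\eta\in(0,\delta)$ such that
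\begin{equation}
|b_{\m\zeta}(f)|<1\ \text{ for } f\notin\cT,\quad\text{whenever }\|\m\zeta-\m1\|_\infty\leq2\eta, \label{eq:local}
\end{equation}
and such that this persists under small movements of the nodes.

Let $\m z^1,\dots,\m z^J\in\cZ$ be an $\eta$-net of $\cZ$ in the maximum norm. Repeating a point if necessary, assume $J\geq2$. Let $\Lambda\geq4\pi(K+J)/\delta$. By Kronecker's theorem, there are integers $n_1\geq\Lambda$ and $n_{j+1}\geq\Lambda n_j$ with
\begin{equation}
|e^{-i2\pi n_jf_k}-z_k^j|<\eta\quad\text{for all } j,k. \label{eq:kron}
\end{equation}
Define the array as the disjoint union
\[
\Omega=\bigcup_{j=1}^J\{n_j-K,\dots,n_j+K\}.
\]
Since $N\geq\Lambda$, condition \eqref{eq:sep} holds if $\Lambda$ is large. Now move the $f_k$ to nearby rationals in $(0,\frac{\delta}{2\pi K})$, preserving \eqref{eq:sep}, \eqref{eq:local} and \eqref{eq:kron}. Let $G\geq2\pi(n_J+K)/\delta$ be a multiple of their denominators.

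To prove (a), take $\m z\in\cZ$ and choose a net point $\m z^j$ within $\eta$ of it. Put $\zeta_k=z_ke^{i2\pi n_jf_k}$. Then $Q_{\m z}(f)=e^{-i2\pi n_jf}b_{\m\zeta}(f)$ is a scalar dual polynomial with $Q_{\m z}(f_k)=z_k$, and $|Q_{\m z}|<1$ off $\cT$ by \eqref{eq:local}. Given a representation \eqref{eq:rep} with $\gamma=0$, sum $Q_{\m z}(f)\m x$ over its pairs $(\m z,\m x)$. The result equals $\m\phi_k$ at $f_k$ and has norm below $1$ elsewhere. The columns of $\m A$ are independent because $\Omega$ contains $K$ consecutive integers. Proposition \ref{prop:dual} gives (a).

To prove (b), let $Q$ be given by the second part of Proposition \ref{prop:dual}. Bernstein's inequality and the choice of $G$ give $\sup_f\twon{Q(f)}\leq(1-\delta)^{-1}$. Write $Q(f)=\sum_je^{-i2\pi n_jf}P_j(f)$, where each $P_j$ has degree at most $K$, and put
\[
\widetilde Q(f,\m\theta)=\sum_j\theta_jP_j(f),\qquad \mu=\max_{f\in\bT,\ \m\theta\in\bU^J}\|\widetilde Q(f,\m\theta)\|_2\geq1 .
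\]
Averaging over $\m\theta$ gives $\twon{P_j(f)}\leq\mu$. By Bernstein's inequality, $\widetilde Q$ is $2\pi K\mu$-Lipschitz in $f$.

Given $(f,\m\theta)$, let $g_0=f$ and choose successively $g_j\in[g_{j-1},g_{j-1}+1/n_j]$ with $e^{-i2\pi n_jg_j}=\theta_j$. Then $|g_J-f|\leq2/\Lambda$, and $|e^{-i2\pi n_jg_J}-\theta_j|\leq4\pi/\Lambda$ for all $j$. Therefore
\[
\|\widetilde Q(f,\m\theta)-Q(g_J)\|_2\leq4\pi(K+J)\mu/\Lambda\leq\delta\mu,
\]
which yields $\mu\leq(1-\delta)^{-2}$.

The vectors $\m x_j=P_j(0)/\mu$ satisfy the first condition in \eqref{eq:rep}. For fixed $k$, take $\theta_j=e^{-i2\pi n_jf_k}$, so that $\m\phi_k=\widetilde Q(f_k,\m\theta)$. This vector is within $\delta\mu$ of $\widetilde Q(0,\m\theta)=\mu\sum_j\theta_j\m x_j$. Using \eqref{eq:kron}, we obtain
\[
\Big\|\m\phi_k-\sum_jz_k^j\m x_j\Big\|_2\leq\delta\mu+(\mu-1)+\eta\leq\gamma. \qedhere
\]
\end{proof}

\subsection{Useful Lemmas}\label{sec:lemmas}

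For a finite measure $\nu$ on $\bS$, define
\[
\cC\nu(\m u)=\int|\inp{\m u,\m x}|\,d\nu(\m x),\qquad\m u\in\bS .
\]
For a function $\varrho$ we write $\cC\varrho$ for $\cC(\varrho\,\omega)$. The function $\cC1$ is a positive constant $\lambda_0$. If $\nu\geq0$ and $\cC\nu\leq1$, then integration over $\m u$ gives $\nu(\bS)\leq1/\lambda_0$.

We call $\nu\geq0$ a \emph{contact measure} for $\m\Phi$ if $\cC\nu\leq1$ on $\bS$ and $\cC\nu(\m\phi_k)=1$ for all $k$. If the $\sigma_k$ are defined $\nu$-almost everywhere, a contact measure satisfies
\begin{equation}
\m\phi_k=\int\sigma_k(\m x)\,\m x\,d\nu(\m x). \label{eq:contact}
\end{equation}
This holds because the right-hand side has norm at most $1$ and has inner product $1$ with $\m\phi_k$.

The following fact is classical.

\begin{lem}\label{lem:cosine}
Every real invariant polynomial on $\bS$ equals $\cC\varrho$ for some real invariant polynomial $\varrho$.
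\end{lem}
\begin{proof} See Appendix \ref{app:cosine}. \end{proof}

The next two lemmas describe where a contact measure can be supported.

\begin{lem}\label{lem:hole}
Let $O\subset\bS$ be nonempty, open and invariant, and let $\m\phi_1,\m\phi_2,\dots$ be dense in $\bS$. For all sufficiently large $K$, every contact measure $\nu$ for $\m\phi_1,\dots,\m\phi_K$ has $\nu(O)>0$.
\end{lem}
\begin{proof}
Otherwise a weak limit of contact measures gives $\nu\geq0$ with $\nu(O)=0$ and $\cC\nu=1$ on all of $\bS$. For an invariant polynomial $h=\cC\varrho$, Fubini's theorem gives
\[
\int h\,d\nu=\int\varrho\,d\omega=\lambda_0^{-1}\int h\,d\omega .
\]
By Lemma \ref{lem:cosine} and the Stone--Weierstrass theorem, the outer terms agree for every continuous invariant $h$. A nonzero $h\geq0$ that vanishes off $O$ gives a contradiction.
\end{proof}

We say that sets $X_1,X_2,\dots\subset\bS$ \emph{become dense} if each nonempty open subset of $\bS$ meets $X_q$ for all sufficiently large $q$.

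\begin{lem}\label{lem:fill}
Suppose that $L=1$ or that no two rows of $\m\Phi$ are parallel. If the sets $X_q$ become dense, then for all sufficiently large $q$ there is a contact measure supported on finitely many points of $X_q$, at which all the $\sigma_k$ are defined.
\end{lem}
\begin{proof} See Appendix \ref{app:fill}. \end{proof}

The last lemma is a dimension count. Fix $L_0\geq1$ and let $m=2L_0+1$. Write $\m\sigma(\m x)=(\sigma_1(\m x),\dots,\sigma_m(\m x))$, and let $\bS'$ be the open set on which this vector is defined. Its values lie in the compact set
\[
\Sigma=\left\{\m z\in\bU^m:\ \text{there is }\m x\in\bS\text{ with }\bar z_k\inp{\m\phi_k,\m x}\geq0\text{ for all }k\leq m\right\}.
\]
For $1\leq\ell\leq L_0+1$ and integers $q\geq1$, define
\[
d_{\ell,q}(\m z)=\max_{k\leq2\ell-1}|z_k^q-z_1^q|,\qquad X_{\ell,q}=\{\m x\in\bS':\ d_{\ell,q}(\m\sigma(\m x))=0\}.
\]
Note that $d_{\ell,q}$ is nondecreasing in $\ell$.

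\begin{lem}\label{lem:generic}
Let $\m\phi_1,\dots,\m\phi_m$ be independent and uniform on $\bS^{2L-1}$.
\begin{enumerate}
\item[(a)] If $\ell>L$, then almost surely none of the functions $d_{\ell,q}$, $q\geq1$, has a zero on $\Sigma$.
\item[(b)] If $\ell\leq L$, then almost surely the sets $X_{\ell,q}$ become dense.
\item[(c)] Let $L\leq L_0$ and $q\geq1$. Almost surely every zero of $d_{L,q}$ on $\Sigma$ belongs to $\m\sigma(\bS')$. Moreover, the random variable
\[
\xi_{L,q}=\min\{|z_{2L}-z_1|:\ \m z\in\Sigma,\ d_{L,q}(\m z)=0\},\qquad\min\emptyset=\infty,
\]
takes each finite value with probability zero.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app:generic}. \end{proof}

\subsection{Construction of $\cZ$}

It suffices to prove Theorem \ref{thm:any} with error $3\epsilon$, where $\epsilon\leq0.01$. Fix $L_0\geq1$ such that $\hat p_L\leq\epsilon$ for all $L>L_0$. We choose the remaining parameters in the order below. Each step concerns finitely many values of $L$. We repeatedly use the fact that a property which almost surely holds for all large (or all small) values of a parameter holds with probability at least $1-\epsilon$ at every sufficiently large (or small) fixed value.

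\begin{enumerate}
\item By Lemma \ref{lem:generic}(b), choose $q_0$ such that $\xi_L=\xi_{L,q_0}$ is finite with probability at least $1-\epsilon$ for each $L\leq L_0$. By Lemma \ref{lem:generic}(c), choose $\tau_L\geq0$ such that
\begin{equation}
\bP(\xi_L<\tau_L)=\bP(\xi_L\leq\tau_L)=(1-\epsilon)\hat p_L. \label{eq:tau}
\end{equation}

\item For $\ell\leq L_0$ and $\alpha>0$, define the open set
\[
H_\ell=\{\m z\in\bU^m:\ d_{\ell,q_0}(\m z)<\alpha,\ |z_{2\ell}-z_1|<\tau_\ell\}.
\]
For $\ell>L$, the function $d_{\ell,q_0}$ almost surely has a positive minimum on $\Sigma$. If $\xi_L>\tau_L$, then $d_{L,q_0}$ is bounded away from zero on the compact set $\Sigma\cap\{|z_{2L}-z_1|\leq\tau_L\}$. We can thus choose $\alpha$ such that, for each $L\leq L_0$ and outside an event of probability $\epsilon$,
\begin{equation}
\xi_L>\tau_L\ \Longrightarrow\ \Sigma\cap H_\ell=\emptyset\ \text{ for }L\leq\ell\leq L_0. \label{eq:miss}
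\end{equation}

\item For $L\leq L_0$, the set $O_L=\{\m x\in\bS':\m\sigma(\m x)\in H_L\}$ is open and invariant, and it depends only on the first $m$ phases. By Lemma \ref{lem:generic}(c), it is almost surely nonempty when $\xi_L<\tau_L$. An infinite sequence of random phases is almost surely dense. By Lemma \ref{lem:hole}, choose $K\geq m$ such that, for each $L\leq L_0$ and outside an event of probability $\epsilon$,
\begin{equation}
\xi_L<\tau_L\ \Longrightarrow\ \nu(O_L)>0\ \text{ for every contact measure }\nu. \label{eq:hit}
\end{equation}

\item With the constants of Theorem \ref{thm:decay}, choose $L_1>L_0$ such that $L_1\geq C(K+L_0+1)$ and $e^{-cL_1/(L_0+1)}\leq\epsilon$.

\item Write $L^*=\min\{L,L_0+1\}$. By Lemmas \ref{lem:fill} and \ref{lem:generic}(b), choose $q$ such that, for each $L\leq L_1$ and outside an event of probability $\epsilon$, the set $X_{L^*,q}$ carries a contact measure as in Lemma \ref{lem:fill}.
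\end{enumerate}

Now define
\[
\cZ_0=\bigcap_{\ell=1}^{L_0}\left\{\m z\in\bU^m:\ \m z\notin H_\ell\ \text{ or }\ d_{\ell+1,q}(\m z)=0\right\},\qquad\cZ=\cZ_0\times\bU^{K-m}.
\]
The set $\cZ$ is compact and contains $\m1$. Informally, $H_\ell$ is a hole too thin to be seen with fewer than $\ell$ channels. It is refilled by a fine mesh that cannot be seen with fewer than $\ell+1$ channels.

\subsection{Completion of the Proof}

\emph{Success.} Let $L\leq L_1$ and exclude the exceptional event of Step 5. If $L\leq L_0$, assume in addition that $\xi_L>\tau_L$ and that \eqref{eq:miss} holds. Take $\m x\in X_{L^*,q}$. For $\ell<L^*$ we have $d_{\ell+1,q}(\m\sigma(\m x))=0$. For $L^*\leq\ell\leq L_0$ we have $\m\sigma(\m x)\notin H_\ell$ by \eqref{eq:miss}. Hence $\m\sigma(\m x)\in\cZ_0$.

Let the contact measure of Step 5 have masses $w_j$ at points $\m y_j$. By \eqref{eq:contact}, the choices $\m x_j=w_j\m y_j$ and $z_k^j=\sigma_k(\m y_j)$ show that $\m\Phi$ is $0$-representable.

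\emph{Failure.} Let $L\leq L_0$ and $\xi_L<\tau_L$, and assume \eqref{eq:hit} and the conclusion of Lemma \ref{lem:generic}(a). We claim that $\m\Phi$ is not $\gamma$-representable when $\gamma>0$ is small enough.

Suppose the contrary. To each representation \eqref{eq:rep}, associate the measure on $\cZ\times\bS$ with masses $\twon{\m x_j}$ at the points $(\m z^j,\m x_j/\twon{\m x_j})$, omitting zero vectors. Its total mass is at most $1/\lambda_0$. Let $\tilde\nu$ be a weak limit point as $\gamma\to0$, and let $\nu$ be its marginal on $\bS$. Then $\cC\nu\leq1$ and $\m\phi_k=\int z_k\m x\,d\tilde\nu$. It follows that
\[
1=\int\bar z_k\inp{\m\phi_k,\m x}\,d\tilde\nu\leq\cC\nu(\m\phi_k)\leq1 .
\]
Thus $\nu$ is a contact measure, and $\bar z_k\inp{\m\phi_k,\m x}\geq0$ holds $\tilde\nu$-almost everywhere for all $k$. By \eqref{eq:hit}, some pair $(\m z,\m x)\in\cZ\times O_L$ satisfies these inequalities. The first $m$ entries of $\m z$ then equal $\m\sigma(\m x)$, so $\m\sigma(\m x)\in\Sigma\cap H_L\cap\cZ_0$. The definition of $\cZ_0$ forces $d_{L+1,q}(\m\sigma(\m x))=0$. This contradicts Lemma \ref{lem:generic}(a) and proves the claim.

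We may therefore fix $\gamma>0$ such that, for each $L\leq L_0$ and outside an event of probability $2\epsilon$, the inequality $\xi_L<\tau_L$ implies that $\m\Phi$ is not $\gamma$-representable.

Apply Proposition \ref{prop:array} to $\cZ$ and $\gamma$. For $L\leq L_0$, the two cases above and \eqref{eq:tau} give $|p_L-(1-\epsilon)\hat p_L|\leq2\epsilon$. For $L_0<L\leq L_1$, the success case gives $p_L\leq\epsilon$. In particular $p_{L_0+1}\leq0.01$, so Theorem \ref{thm:decay} and Step 4 give $p_L\leq\epsilon$ for $L>L_1$. Hence $|p_L-\hat p_L|\leq3\epsilon$ for every $L$, which proves Theorem \ref{thm:any}.

Success was established on the continuum and failure on the grid. The same bounds therefore hold for both problems, which proves the corresponding part of Corollary \ref{cor:grid}.

\section{Proof of Theorem \ref{thm:decay}}\label{sec:proof2}

We show that failure is governed by one convex function of the source correlation matrix, the same function for all numbers of channels. The hypothesis bounds its mean and its Lipschitz constant. A comparison with Gaussian matrices then transfers the bound on the mean from $\ell$ channels to $L$ channels. Throughout this section $c_k=1$ and $p_\ell\leq0.01$, and $\m R_L=\m\Phi\m\Phi^H$ denotes the random correlation matrix with $L$ channels.

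\subsection{Useful Facts}

Let $P_t=e^{t\Delta}$ be the heat semigroup on a finite product of spheres $\bS^{2L-1}$. It multiplies a linear function of one factor by $e^{-(2L-1)t}$. The hypercontractive inequality on the sphere \cite{weissler,mueller}, which passes to products, states that
\begin{equation}
\|P_tF\|_{L^4}\leq\|F\|_{L^2}\quad\text{when }e^{-2(2L-1)t}=1/3. \label{eq:hyper}
\end{equation}
The associated logarithmic Sobolev inequality and Herbst's argument \cite{ledoux} give
\begin{equation}
\bP(F\geq\bE F+s)\leq e^{-Ls^2/(2\lambda^2)},\qquad s\geq0, \label{eq:conc}
\end{equation}
for every $F$ on this product that is $\lambda$-Lipschitz in the Frobenius norm.

A standard Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. For such a vector $\m g\in\bC^n$ and such a $K\times n$ matrix $\m Z$,
\begin{equation}
\tfrac12\sqrt{\pi n}\leq\bE\twon{\m g}\leq\sqrt n,\qquad\bE\twon{\m Z}\leq\sqrt2(\sqrt K+\sqrt n). \label{eq:gauss}
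\end{equation}
The first inequality follows from $\twon{\m g}\geq\|\m g\|_1/\sqrt n$. The last follows from the real case \cite{vershynin}. By Jensen's inequality it remains true if some entries of $\m Z$ are set to zero. We also use the Sudakov--Fernique inequality \cite{vershynin}: of two centered Gaussian processes, the one whose increments all have the smaller variance has the smaller expected supremum.

\subsection{Reduction to a Convex Function}

The columns of $\m A$ are independent. To see this, suppose that $\m A\m h=\m0$ with $\m h\neq\m0$, and put $\m u=\sum_k\bar h_k\m\phi_k$. The coefficients $\m\phi_k-th_k\m u$ are feasible, and their cost has derivative $-\twon{\m u}^2$ at $t=0$. Since $\m u\neq\m0$ almost surely, we would have $p_\ell=1$.

\begin{lem}\label{lem:half}
Suppose that $\m A$ has independent columns and that $\m\Phi$ fails. Then there exist a Hermitian matrix $\m B$ with zero diagonal and a number $\beta\leq\tr(\m B\m\Phi\m\Phi^H)$ with the following property. Every phase matrix $\m\Psi$, with any number of columns, that satisfies $\tr(\m B\m\Psi\m\Psi^H)\geq\beta$ also fails.
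\end{lem}
\begin{proof} See Appendix \ref{app:half}. \end{proof}

Let $\cB$ be the set of Hermitian matrices $\m B$ with zero diagonal such that every phase matrix $\m\Psi$ with $\tr(\m B\m\Psi\m\Psi^H)\geq1$ fails. It contains $\m0$. For Hermitian $\m X$, put
\[
\rho(\m X)=\sup_{\m B\in\cB}\tr(\m B\m X).
\]
This function is nonnegative, subadditive and positively homogeneous. It ignores the diagonal of $\m X$.

\begin{prop}\label{prop:rho}
We have $\bE\rho(\m R_\ell)\leq4$, and every $\m B\in\cB$ satisfies $\frobn{\m B}\leq b$, where $b=72\sqrt\ell$. Moreover, $\rho(\m\Phi\m\Phi^H)\geq1$ whenever $\m\Phi$ fails.
\end{prop}
\begin{proof}
Let $F$ be the maximum of $\tr(\m B\m R_\ell)$ over a finite subset of $\cB$ that contains $\m0$. Since $F>1$ implies failure, $\bP(F>1)\leq0.01$.

Take $t$ as in \eqref{eq:hyper} for $\ell$ channels. Then $P_t$ divides each off-diagonal entry of $\m R_\ell$ by $3$. Since $P_t$ preserves order, $P_tF\geq F/3\geq0$, and so $\|F\|_{L^4}\leq3\|F\|_{L^2}$. Unless $F=0$, the Paley--Zygmund inequality applied to $F^2$ gives
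\[
\bP(F>0.3\|F\|_{L^2})\geq0.91^2/81>0.01 .
\]
Hence $\bE F\leq\|F\|_{L^2}\leq4$. Monotone convergence along a countable dense subset of $\cB$ proves the first assertion.

For $\m B\in\cB$, the variable $X=\tr(\m B\m R_\ell)$ has mean zero and variance $\frobn{\m B}^2/\ell$. The previous bound gives $\|X\|_{L^1}=2\bE\max\{X,0\}\leq8$, and \eqref{eq:hyper} gives $\|X\|_{L^4}\leq3\|X\|_{L^2}$. H\"older's inequality $\|X\|_{L^2}\leq\|X\|_{L^1}^{1/3}\|X\|_{L^4}^{2/3}$ now yields $\|X\|_{L^2}\leq72$. This is the second assertion.

Finally, let $\m\Phi$ fail, and take $\m B$ and $\beta$ from Lemma \ref{lem:half}. If $\beta\leq0$, then every positive multiple of $\m B$ lies in the bounded set $\cB$, so $\m B=\m0$. In that case every phase matrix fails, contrary to $p_\ell\leq0.01$. Therefore $\beta>0$ and $\m B/\beta\in\cB$, which proves the last assertion.
\end{proof}

\subsection{Analysis of $\bE\rho(\m R_L)$}

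Let $\m\Gamma$ be a $K\times K$ Hermitian matrix with zero diagonal and independent $\mathcal{CN}(0,1)$ entries below the diagonal. Put $W=\bE\rho(\m\Gamma)$. For Hermitian $\m B$ with zero diagonal, $\tr(\m B\m\Gamma)$ has variance $\frobn{\m B}^2$.

\begin{lem}\label{lem:decouple}
Let $\m Z$ be a $K\times n$ standard Gaussian matrix, possibly with a fixed set of entries replaced by zeros. Then $\bE\rho(\pm\m Z\m Z^H)\leq2(\sqrt K+\sqrt n)W$ for either sign.
\end{lem}
\begin{proof}
Let $\m Z'$ be an independent copy of $\m Z$. Then $\m U=(\m Z+\m Z')/\sqrt2$ and $\m V=(\m Z-\m Z')/\sqrt2$ are also independent copies. Since $\bE\m Z\m Z^H$ is diagonal, Jensen's inequality and symmetry give
\[
\bE\rho(\pm\m Z\m Z^H)\leq\bE\rho(\m Z\m Z^H-\m Z'\m Z'^H)=\bE\rho(\m U\m V^H+\m V\m U^H).
\]
Given $\m V$, the variable $\tr(\m B(\m U\m V^H+\m V\m U^H))$ is centered Gaussian with variance at most $2\twon{\m V}^2\frobn{\m B}^2$. Apply this to differences of elements of $\cB$. The Sudakov--Fernique inequality bounds the last expectation by $\sqrt2\,W\,\bE\twon{\m V}$, and \eqref{eq:gauss} completes the proof.
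\end{proof}

From now on, $n=100K+\ell$. The next lemma follows by projecting $n$ Gaussian channels at random onto $\ell$ channels.

\begin{lem}\label{lem:project}
A $K\times n$ standard Gaussian matrix $\m Z$ satisfies
\[
\frac{\pi}{4n}\,\bE\rho(\m Z\m Z^H)\leq4\,\bE\rho(\m R_\ell)+\frac{b}{\sqrt n}.
\]
\end{lem}
\begin{proof} See Appendix \ref{app:project}. \end{proof}

\begin{prop}\label{prop:mean}
There is a numerical constant $C_1$ such that $\bE\rho(\m R_L)\leq C_1\sqrt{n/L}$ for all $L\geq K$.
\end{prop}
\begin{proof}
We first bound $W$. Let $\m Z$ be as in Lemma \ref{lem:project}. By the Bartlett decomposition \cite{goodman}, $\m Z\m Z^H$ has the distribution of $(\m D+\m E)(\m D+\m E)^H$. Here $\m E$ is $K\times K$ and strictly lower triangular, with independent $\mathcal{CN}(0,1)$ entries. The matrix $\m D$ is diagonal and independent of $\m E$, and $D_{kk}$ is distributed as the norm of a standard Gaussian vector in $\bC^{n-k+1}$. Subadditivity and Lemma \ref{lem:decouple} give
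\[
\bE\rho(\m E\m D+\m D\m E^H)\leq\bE\rho(\m Z\m Z^H)+\bE\rho(-\m E\m E^H)\leq\bE\rho(\m Z\m Z^H)+4\sqrt K\,W .
\]
By Jensen's inequality, the left-hand side does not increase when $\m D$ is replaced by $\bE\m D$. The diagonal entries of $\bE\m D$ are at least $\frac12\sqrt{\pi(n-K)}\geq0.88\sqrt n$. The Sudakov--Fernique inequality therefore bounds the left-hand side from below by $0.88\sqrt n\,W$. Since $4\sqrt K\leq0.4\sqrt n$, we obtain
\[
0.48\sqrt n\,W\leq\bE\rho(\m Z\m Z^H)\leq\frac{4n}{\pi}(16+72),
\]
where the last step uses Lemma \ref{lem:project} and Proposition \ref{prop:rho}. Hence $W\leq240\sqrt n$.

Now let $\m Z$ be a $K\times L$ standard Gaussian matrix, and let $\m\Phi$ consist of its normalized rows. The row norms are independent of each other and of $\m\Phi$. By \eqref{eq:gauss}, the off-diagonal part of $\bE[\m Z\m Z^H\,|\,\m\Phi]$ equals that of $\m R_L$ times a constant that is at least $\pi L/4$. Jensen's inequality and Lemma \ref{lem:decouple} give
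\[
\bE\rho(\m R_L)\leq\frac{4}{\pi L}\bE\rho(\m Z\m Z^H)\leq\frac{16W}{\pi\sqrt L}. \qedhere
\]
\end{proof}

\subsection{Completion of the Proof}\label{sec:complete2}

Let $L\geq C(K+\ell)$, with $C\geq3$ so large that Proposition \ref{prop:mean} gives $\bE\rho(\m R_L)\leq1/8$. Averaging out the row norms of a Gaussian matrix as above, we find from \eqref{eq:gauss} that $\bE\twon{\m\Phi}\leq4\sqrt{2/\pi}<4$. Hence $\bP(\twon{\m\Phi}>5)\leq e^{-L/2}$ by \eqref{eq:conc}.

Let $\widehat{\m\Phi}$ be the nearest point to $\m\Phi$, in the Frobenius norm, in the convex set of matrices of spectral norm at most $5$. Put $F(\m\Phi)=\rho(\widehat{\m\Phi}\widehat{\m\Phi}^H)$. The projection is a contraction and $\rho$ is $b$-Lipschitz, so $F$ is $10b$-Lipschitz. Markov's inequality gives $\bP(F>1/2)\leq1/4+e^{-L/2}\leq1/2$. Applying \eqref{eq:conc} to $F(\m\Phi)-F(\m\Phi')$, where $\m\Phi'$ is an independent copy, we get
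\[
\tfrac12\,\bP(F\geq1)\leq\bP\left(F(\m\Phi)-F(\m\Phi')\geq\tfrac12\right)\leq e^{-L/(1600b^2)}.
\]
By Proposition \ref{prop:rho},
\[
p_L\leq\bP(\rho(\m R_L)\geq1)\leq2e^{-L/(1600b^2)}+e^{-L/2}.
\]
Since $b^2=72^2\ell$ and $L/\ell\geq C$, this is at most $e^{-cL/\ell}$ for suitable numerical constants. Theorem \ref{thm:decay} follows. No property of the atoms was used, so Corollary \ref{cor:grid} is now proved as well.

The following dictionary shows that the order of the exponent cannot be improved in general. Let $\ell\geq200$ and $t=10/\sqrt\ell$. Take two independent atoms $\m a_1,\m a_2$ as the support, and add the atom $(\m a_1+\m a_2)/\sqrt{2+2t}$. Up to a null event, recovery fails exactly when $\twon{\m\phi_1+\m\phi_2}^2>2+2t$, that is, when $\Re\inp{\m\phi_1,\m\phi_2}>t$. This variable has variance $1/(2L)$ and density proportional to $(1-s^2)^{L-3/2}$. Hence $p_\ell\leq0.005$, while $L^{-1}\log p_L\to\log(1-t^2)\geq-200/\ell$.

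\section{Conclusion}\label{sec:conclusion}

We have shown that independent random channels need not help atomic norm minimization. On suitable sparse linear arrays, its failure probability follows any prescribed sequence that tends to zero. On every array, however, a failure probability of at most one percent at $\ell$ channels implies exponential decay once $L$ exceeds a constant multiple of $K+\ell$.

Two questions remain open. The first is whether the linear dependence on $K$ in Theorem \ref{thm:decay} is necessary; our construction shows only that some dependence is. The second is whether the failure probability, averaged over a uniformly random array, is approximately monotone also for the small values of $L$ that Corollary \ref{cor:random} does not cover.

\appendix

\subsection{Proof of Lemma \ref{lem:cosine}}\label{app:cosine}

For $L=1$ every invariant function is constant, so let $L\geq2$. The spaces $\cH_{d,d'}$ of spherical harmonics of bidegree $(d,d')$ are irreducible and pairwise inequivalent under the unitary group. Every invariant polynomial on $\bS$ is a finite sum of elements of the spaces $\cH_{d,d}$ \cite[Ch.~12]{rudin80}. Since $\cC$ commutes with the unitary group, it acts on $\cH_{d,d}$ as a scalar $\lambda_d$.

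The variable $t=|\inp{\m u,\m x}|^2$ has density proportional to $(1-t)^{L-2}$. The zonal element of $\cH_{d,d}$ is the Jacobi polynomial of degree $d$ in $t$ for this weight \cite{folland}. By Rodrigues' formula, $\lambda_d$ is a nonzero multiple of
\[
\int_0^1t^{1/2}\frac{\mathrm d^d}{\mathrm dt^d}\left[t^d(1-t)^{d+L-2}\right]dt=\prod_{j=0}^{d-1}\Big(j-\frac12\Big)\int_0^1t^{1/2}(1-t)^{d+L-2}\,dt .
\]
Here we integrated by parts $d$ times, and all boundary terms vanish. Thus $\lambda_d\neq0$ for all $d$. Since the kernel of $\cC$ is real, real polynomials have real preimages.

\subsection{Proof of Lemma \ref{lem:fill}}\label{app:fill}

For $L=1$ any unit point mass is a contact measure. Let $L\geq2$, and put
\[
\Pi(\m u)=\prod_k\left(1-|\inp{\m u,\m\phi_k}|^2\right),\qquad D(\m u)=\min_{k,\ \theta\in\bU}\twon{\theta\m u-\m\phi_k}.
\]
The $k$th factor of $\Pi$ is at least $\frac12\min_\theta\twon{\theta\m u-\m\phi_k}^2$, and no two factors vanish together. By compactness, $\Pi\geq\kappa D^2$ on $\bS$ for some $\kappa>0$. By Lemma \ref{lem:cosine}, for small $t>0$ there is a strictly positive polynomial $\varrho$ with
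\begin{equation}
\cC\varrho=1-t\Pi\leq1-t\kappa D^2. \label{eq:gap}
\end{equation}
We shall discretize $\varrho\,\omega$ so that its transform changes by $o(1)D^2$.

Let $\bS''$ be the open set of full measure on which all $K$ functions $\sigma_k$ are defined. For $\m x\in\bS''$, $s\in(0,2]$ and $\m e\in\bS$, put
\[
v(\m x)=\left(\sigma_k(\m x)\m x\right)_{k\leq K},\qquad r_k(\m x;s,\m e)=\frac{|\inp{\m\phi_k+s\m e,\m x}|-\Re\inp{\m\phi_k+s\m e,\sigma_k(\m x)\m x}}{s^2}.
\]
Write $a=|\inp{\m\phi_k,\m x}|$ and $y=\inp{\m e,\sigma_k(\m x)\m x}$. The numerator is $|a+sy|-a-s\Re y$. The bound $|a+sy|\leq(a^2+|a+sy|^2)/(2a)$ gives $0\leq r_k\leq1/(2a)$. For $s<a$ we have
\[
r_k=\frac{(\Im y)^2}{|a+sy|+a+s\Re y},
\]
so $r_k$ extends to a jointly continuous function on $\bS''\times[0,2]\times\bS$. Consequently, $\m x\mapsto(v(\m x),r(\m x))$ is a continuous map from $\bS''$ into the Banach space $\bC^{KL}\times C([0,2]\times\bS)^K$. Its norm is $\omega$-integrable, because $a^2$ has a bounded density.

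Let $E$ be the real linear span of $v(\bS'')$, and choose $R=\dim E$ points whose images form a basis of $E$. Take small disjoint neighborhoods $S_1,\dots,S_R\subset\bS''$ of these points, such that the vectors $\int_{S_j}v\varrho\,d\omega$ still form a basis. Let $S_0$ be the rest of $\bS''$.

Each integral $\int_{S_j}(v,r)\varrho\,d\omega$ is a limit of finite nonnegative combinations of values of $(v,r)$. The nodes of any such combination can be approximated by points of $X_q\cap\bS''$ when $q$ is large. Hence there are finitely supported measures $\nu_{j,q}\geq0$ on $X_q\cap\bS''$ with
\[
\int(v,r)\,d\nu_{j,q}\to\int_{S_j}(v,r)\varrho\,d\omega\quad\text{as }q\to\infty,\qquad j=0,\dots,R.
\]
All integrals of $v$ lie in $E$. For large $q$ we can therefore solve for coefficients $t_{j,q}\to1$ such that $\nu_q=\nu_{0,q}+\sum_{j\geq1}t_{j,q}\nu_{j,q}$ satisfies $\int v\,d\nu_q=\int v\varrho\,d\omega$ exactly. Then $\nu_q\geq0$ for large $q$, and the norm $\epsilon_q$ of $\int r\,d(\nu_q-\varrho\,\omega)$ tends to zero.

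For $\m u=\m\phi_k+s\m e\in\bS$, the terms involving $v$ cancel, and
\[
\cC\nu_q(\m u)-\cC\varrho(\m u)=s^2\int r_k(\m x;s,\m e)\,d(\nu_q-\varrho\,\omega)(\m x).
\]
This holds for every $k$, and both transforms are invariant. Thus $|\cC\nu_q-\cC\varrho|\leq\epsilon_qD^2$ on $\bS$. By \eqref{eq:gap}, $\nu_q$ is a contact measure as soon as $\epsilon_q\leq t\kappa$.

\subsection{Proof of Lemma \ref{lem:generic}}\label{app:generic}

We identify $\bC^{1\times L}$ with $\bR^{2L}$. The conditions defining $\Sigma$ are preserved by $(\m z,\m x)\mapsto(\theta\m z,\bar\theta\m x)$. We may therefore normalize a zero $\m z\in\Sigma$ of $d_{\ell,q}$ by $z_1=1$. Then $z_1,\dots,z_{2\ell-1}$ are roots of unity, which leaves countably many choices in all and finitely many for each $q$. Any associated $\m x\in\bS$ is orthogonal in $\bR^{2L}$ to the vectors
\begin{equation}
i\bar z_k\m\phi_k,\qquad k\leq2\ell-1. \label{eq:normals}
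\end{equation}
For each fixed choice of roots, these vectors are independent and uniform on the sphere.

(a) If $\ell>L$, the vectors \eqref{eq:normals} almost surely span $\bR^{2L}$, so no such $\m x$ exists.

(b) Fix $\m x\in\bS$, which almost surely lies in $\bS'$. The differential of $\arg\inp{\m\phi_k,\cdot}$ at $\m x$ is $\m e\mapsto\Im\inp{\m w_k,\m e}$, where $\m w_k=\m\phi_k/\inp{\m\phi_k,\m x}$. The $\m w_k$ are independent and have a density on the affine space $\{\m w:\inp{\m w,\m x}=1\}$. This space has real dimension $2L-2$ and does not contain the origin. Hence $\m w_1,\dots,\m w_{2\ell-1}$ are almost surely linearly independent over $\bR$ when $\ell\leq L$. The differentials vanish in the radial direction, so $(\sigma_1,\dots,\sigma_{2\ell-1}):\bS'\to\bU^{2\ell-1}$ is a submersion at $\m x$.

Almost surely this holds at every point of a fixed countable dense subset of $\bS$. The image of any nonempty open set then has nonempty interior. It therefore contains a vector of $q$th roots of unity for all large $q$.

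(c) For $\ell=L$, the vectors \eqref{eq:normals} almost surely span a hyperplane. So $\m x$ belongs to a finite set determined by $\m\phi_1,\dots,\m\phi_{2L-1}$. Suppose that $\inp{\m\phi_k,\m x}=0$ for some $k\leq2L-1$. Then $\m x$ is orthogonal to $\m\phi_k$, to $i\m\phi_k$, and to the other $2L-2$ vectors in \eqref{eq:normals}. This has probability zero, since these $2L$ vectors almost surely span $\bR^{2L}$.

For $k\geq2L$, the phase $\m\phi_k$ is independent of the finite set. For each $\m x$ in that set, $\inp{\m\phi_k,\m x}\neq0$ almost surely and $\sigma_k(\m x)$ is uniform on $\bU$. Thus $\m x\in\bS'$ and $\m z=\m\sigma(\m x)$. When $\xi_{L,q}$ is finite, it equals one of the finitely many variables $|\sigma_{2L}(\m x)-1|$, and each of them has a continuous distribution.

\subsection{Proof of Lemma \ref{lem:half}}\label{app:half}

Since $\m A$ has independent columns, any competitor uses a frequency $g_1\notin\cT$. Halve the coefficients of the competitor and of the true decomposition, and concatenate the two lists. This gives pairs $(g_j,\m s_j)$ with
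\[
\sum_j\m a(g_j)\m s_j=\m A\m\Phi,\qquad w_j=\twon{\m s_j}>0,\qquad\sum_jw_j\leq K.
\]
Every point of $\cT$ occurs in this list, and $g_1$ occurs exactly once.

Let $\m F$ have columns $\sqrt{w_j}\,\m a(g_j)$, so that its range contains that of $\m A$. Put $\m H=(\m F^\dagger\m A)^H\m F^\dagger\m A$. The rows $\m s_j/\sqrt{w_j}$ form a solution of $\m F\m X=\m A\m\Phi$, and $\m F^\dagger\m A\m\Phi$ is the solution of least Frobenius norm. Hence $\tr(\m H\m\Phi\m\Phi^H)\leq\sum_jw_j\leq K$.

Now let $\m\Psi$ be any phase matrix with $\tr(\m H\m\Psi\m\Psi^H)\leq K$, and let $\m x_j$ be the rows of $\m F^\dagger\m A\m\Psi$. Then $\m A\m\Psi=\sum_j\m a(g_j)\sqrt{w_j}\,\m x_j$. After merging repeated frequencies, the cost of this decomposition is at most
\[
\sum_j\sqrt{w_j}\twon{\m x_j}\leq\frac12\sum_j\left(w_j+\twon{\m x_j}^2\right)\leq K .
\]
If $\m x_1\neq\m0$, the decomposition uses $g_1\notin\cT$. If $\m x_1=\m0$, the first inequality is strict, so the cost is below $K$. In both cases it is a competitor, and $\m\Psi$ fails. The lemma follows with $\m B$ equal to the off-diagonal part of $-\m H$ and $\beta=\tr\m H-K$.

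\subsection{Proof of Lemma \ref{lem:project}}\label{app:project}

Write the rows of $\m Z$ as $\sqrt n\,r_k\m\psi_k$, where $\m\psi_k\in\bS^{2n-1}$ is independent of $r_k$ and $\bE r_k^2=1$. Put $\tilde r_k=\min\{r_k,2\}$. Let $\m U$ be an independent, uniformly distributed $n\times\ell$ matrix with orthonormal columns. Given $\m Z$ and $\m U$, let $\varepsilon_k$ be independent signs with means $\tilde r_k/2$. Define
\[
\m\phi_k=\varepsilon_k\,\m\psi_k\m U/\twon{\m\psi_k\m U}.
\]
Conditioning on $\m U$, the radii and the signs shows that these vectors are independent and uniform on $\bS^{2\ell-1}$. Their Gram matrix is therefore a copy of $\m R_\ell$. For $j\neq k$,
\[
4\,\bE[\inp{\m\phi_j,\m\phi_k}\,|\,\m Z]=\tilde r_j\tilde r_k\,\kappa(\m\psi_j,\m\psi_k),\qquad\kappa(\m\psi,\m\psi')=\bE_{\m U}\frac{\inp{\m\psi\m U,\m\psi'\m U}}{\twon{\m\psi\m U}\twon{\m\psi'\m U}}.
\]

We show that the kernel $\kappa$ is nearly linear. It is continuous, positive semidefinite, unitarily invariant and equal to $1$ on the diagonal. It also satisfies $\kappa(\theta\m\psi,\m\psi')=\theta\kappa(\m\psi,\m\psi')$ for $\theta\in\bU$. By Schur's lemma and Mercer's theorem, $\kappa=\sum_{d\geq0}a_d\kappa_d$ with $a_d\geq0$ and $\sum_da_d=1$. Here $\kappa_d$ is the reproducing kernel of $\cH_{d+1,d}$ on $\bS^{2n-1}$, normalized to equal $1$ on the diagonal. In particular, $\kappa_0(\m\psi,\m\psi')=\inp{\m\psi,\m\psi'}$.

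The $\kappa_d$ are orthogonal, and $\|\kappa_d\|_{L^2}^2=1/\dim\cH_{d+1,d}$. For $d\geq1$ we have \cite{folland}
\[
\dim\cH_{d+1,d}=\frac{n+2d}{n-1}\binom{n+d-1}{d+1}\binom{n+d-2}{d}\geq\frac{n^3}{2}.
\]
It follows that $\|\kappa-a_0\kappa_0\|_{L^2}\leq\sqrt2\,n^{-3/2}$.

To compute $a_0=n\,\bE[\kappa\bar\kappa_0]$, we may by invariance fix $\m U$ to select the first $\ell$ coordinates. Then
\[
a_0=n\frobn{\bE\frac{\m\psi^H\m\psi\m U}{\twon{\m\psi\m U}}}^2=\frac n\ell\left(\bE\twon{\m\psi\m U}\right)^2\geq\frac\pi4 .
\]
The last step uses \eqref{eq:gauss}, since $\bE\twon{\m\psi\m U}$ is the ratio of the mean norms of standard Gaussian vectors in $\bC^\ell$ and $\bC^n$.

Next, $0\leq r_k-\tilde r_k\leq(r_k^2-1)^2$ and $\bE(r_k^2-1)^4=(3n^2+6n)/n^4\leq9/n^2$. Hence $\|r_jr_k-\tilde r_j\tilde r_k\|_{L^2}\leq6/n$. Let $\m\Delta$ be the off-diagonal part of $\frac{a_0}{n}\m Z\m Z^H-4\,\bE[\m R_\ell\,|\,\m Z]$. Its entries are
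\[
\Delta_{jk}=a_0(r_jr_k-\tilde r_j\tilde r_k)\,\kappa_0(\m\psi_j,\m\psi_k)-\tilde r_j\tilde r_k\,(\kappa-a_0\kappa_0)(\m\psi_j,\m\psi_k).
\]
The radii are independent of the directions, so $\|\Delta_{jk}\|_{L^2}\leq(6+\sqrt2)n^{-3/2}$. Therefore $\bE\frobn{\m\Delta}\leq8Kn^{-3/2}\leq n^{-1/2}$. Subadditivity and Jensen's inequality now give
\[
\frac{a_0}{n}\bE\rho(\m Z\m Z^H)\leq4\,\bE\rho\left(\bE[\m R_\ell\,|\,\m Z]\right)+b\,\bE\frobn{\m\Delta}\leq4\,\bE\rho(\m R_\ell)+\frac b{\sqrt n}.
\]
Since $a_0\geq\pi/4$, the lemma follows.

\begin{thebibliography}{99}

\bibitem{yangxie} Z.~Yang and L.~Xie, ``Exact joint sparse frequency recovery via optimization methods,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~19, pp.~5145--5157, 2016.

\bibitem{lichi} Y.~Li and Y.~Chi, ``Off-the-grid line spectrum denoising and estimation with multiple measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~5, pp.~1257--1269, 2016.

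\bibitem{source} Z.~Yang, J.~Tang, Y.~C. Eldar, and L.~Xie, ``On the sample complexity of multichannel frequency estimation via convex optimization,'' arXiv:1712.05674, 2017.

\bibitem{candes} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, no.~6, pp.~906--956, 2014.

\bibitem{tang} G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7465--7490, 2013.

\bibitem{gribonval} R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \emph{J. Fourier Anal. Appl.}, vol.~14, pp.~655--687, 2008.

\bibitem{eldar} Y.~C. Eldar and H.~Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~505--519, 2010.

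\bibitem{berg} E.~van den Berg and M.~P. Friedlander, ``Theoretical and empirical results for recovery from multiple measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2516--2527, 2010; see also arXiv:0904.2051.

\bibitem{foucart} S.~Foucart and R.~Gribonval, ``Real versus complex null space properties for sparse vector recovery,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~348, 2010.

\bibitem{lai} M.-J. Lai and Y.~Liu, ``The null space property for sparse recovery from multiple measurement vectors,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, 2011.

\bibitem{davies} M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~1135--1146, 2012.

\bibitem{mishali} M.~Mishali and Y.~C. Eldar, ``Reduce and boost: Recovering arbitrary sets of jointly sparse vectors,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

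\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge University Press, 2014.

\bibitem{rudin76} W.~Rudin, ``$L^p$-isometries and equimeasurability,'' \emph{Indiana Univ. Math. J.}, vol.~25, 1976.

\bibitem{decastro} Y.~de Castro and F.~Gamboa, ``Exact reconstruction using Beurling minimal extrapolation,'' \emph{J. Math. Anal. Appl.}, vol.~395, 2012.

\bibitem{katznelson} Y.~Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd~ed. Cambridge University Press, 2004.

\bibitem{steffens} C.~Steffens, M.~Pesavento, and M.~E. Pfetsch, ``A compact formulation for the $\ell_{2,1}$ mixed-norm minimization problem,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~6, pp.~1483--1497, 2018.

\bibitem{weissler} F.~B. Weissler, ``Logarithmic Sobolev inequalities and hypercontractive estimates on the circle,'' \emph{J. Funct. Anal.}, vol.~37, 1980.

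\bibitem{mueller} C.~E. Mueller and F.~B. Weissler, ``Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere,'' \emph{J. Funct. Anal.}, vol.~48, 1982.

\bibitem{ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{goodman} N.~R. Goodman, ``Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction),'' \emph{Ann. Math. Statist.}, vol.~34, 1963.

\bibitem{rudin80} W.~Rudin, \emph{Function Theory in the Unit Ball of $\bC^n$}. Springer, 1980.

\bibitem{folland} G.~B. Folland, ``Spherical harmonic expansion of the Poisson--Szeg\H{o} kernel for the ball,'' \emph{Proc. Amer. Math. Soc.}, vol.~47, 1975.

\end{thebibliography}

\end{document}
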